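# One Sum Instead of Two: A Short Proof of the Gaussian Approximation for Classifier Metrics with Missing Labels

Claude

*Autonomous unpublished manuscript*

**Abstract.** When missing test labels are imputed at random, recall and $F_1$-score become ratios of correlated Bernoulli sums. The main theorem of Dervovic and Cashmore (2025) bounds the Kolmogorov–Smirnov distance from such a ratio to a Gaussian. We give a one-page proof of a scale-invariant bound that holds under exactly their hypotheses. It implies their inequality, with the same constants and with its first term deleted, whenever the weights are at most one. Both metrics have such weights, and every admissible ratio can be rescaled to have them. We also show that for unrestricted weights the published inequality is false, even up to a constant factor. The only results we import are the inequalities of Berry–Esseen and Cantelli.

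## 1 INTRODUCTION

A classifier must often be evaluated before all of its test labels are known. Dervovic and Cashmore (2025), henceforth DC, model each missing label by an independent Bernoulli variable, so that a performance metric acquires a distribution. Their algorithm PEMI-Gauss replaces this distribution by a Gaussian. Its guarantee is their Theorem 3, a finite-sample bound for a ratio $Z/W$ of weighted Bernoulli sums.

The published argument has three stages. It approximates each sum by a Gaussian, analyses a ratio of Gaussians by integration by parts and power series, and then exchanges the sums for Gaussians one at a time. The last stage applies a bound for fixed thresholds at a threshold depending on the same labels, which is not valid. The statement itself turns out to need a correction.

We work throughout with the single sum $Z-tW$. This gives a bound for all admissible weights (Theorem 3), which is stronger than the published one when the weights are at most one. Proposition 5 shows that the published inequality cannot be proved for all weights, because it is false. As by-products, we remove the two informal side conditions from DC's theorem on ratios of Gaussians (Theorem 2) and obtain a simple bound for recall and $F_1$-score (Corollary 4).

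**Related Work.** Rewriting $\{Z/W\le t\}$ as $\{Z-tW\le0\}$ is a classical device (Geary, 1930; Fieller, 1932; Hinkley, 1969), and DC use it too. For Gaussian pairs, Hinkley bounded the resulting error by $\mathbb P[W\le0]$. Díaz-Francés and Rubio (2013) deduced a normal approximation on an interval for a ratio of independent Gaussians.

For general ratios, a lemma of Michel and Pfanzagl (1971) separates the numerator from the denominator, usually at some cost in the rate. Berry–Esseen estimates for ratios of sums go back at least to Novak (1996). Bounds of optimal order for smooth functions of sums follow from Stein's method (Chen and Shao, 2007; Pinelis and Molzon, 2016). We claim no novelty for the rate $n^{-1/2}$.

The closest argument we know is that of Es-Sebaiy and Alazemi (2023), for ratios of Gaussian functionals. They approximate the linearised variable at each threshold and then correct its variance, using the boundedness of $y^2e^{-cy^2}$. We use the same decomposition. They keep the variance away from zero by confining the threshold to a window, treat the tails separately, and leave the constants unspecified. Here, a linear combination of the Berry–Esseen and Cantelli bounds replaces the window and gives constants small enough to recover those of DC.

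We know of no earlier correction or alternative proof of DC's theorem.

## 2 PROBLEM SETUP

We write $\Phi$ and $\varphi$ for the standard normal cdf and density, and $\operatorname{sd}$ for standard deviation. Set $C_0=0.56$ and $\kappa=\sqrt{2/\pi}=0.7978\ldots$

Let $Z,W$ have means $\mu_z,\mu_w$, standard deviations $\sigma_z,\sigma_w$ and covariance $\rho\sigma_z\sigma_w$, where $\mu_w>0$ and $W\neq0$ almost surely. Define
$$
\mu=\frac{\mu_z}{\mu_w},\qquad \delta=\frac{\sigma_w}{\mu_w},\qquad \tau=\operatorname{sd}(Z-\mu W),\qquad \sigma=\frac{\tau}{\mu_w}.
$$
Then $\sigma^2=(\mu_z^2\sigma_w^2+\mu_w^2\sigma_z^2-2\rho\sigma_z\sigma_w\mu_z\mu_w)/\mu_w^4$, the variance used by PEMI-Gauss. We assume $\tau>0$ throughout, since otherwise $Z/W$ is the constant $\mu$. The quantity to be bounded is the Kolmogorov–Smirnov distance
$$
\mathrm d_{\mathsf{KS}}=\sup_{t\in\mathbb R}\Big|G(t)-\Phi\Big(\frac{t-\mu}{\sigma}\Big)\Big|,\qquad G(t)=\mathbb P[Z/W\le t].
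$$

**The Bernoulli Model.** The hypotheses of DC's Theorem 3 are
$$
Z=\alpha+\sum_{i=1}^n a_iY_i,\qquad W=\beta+\sum_{i=1}^n b_iY_i,\qquad 0<\alpha\le\beta,\quad 0\le a_i\le b_i,\quad b_i>0, \tag{1}
$$
where the $Y_i$ are independent Bernoulli variables with parameters $p_i\in(0,1)$. Let $b^*=\max_i b_i$ and $v_*=\min_i p_i(1-p_i)$. Let $n_a$ be the number of indices with $a_i>0$, and let $a_*$ be the least such $a_i$. Statements involving $a_*$ presuppose $n_a\ge1$.

**The Published Bound.** DC assert that under (1),
$$
\mathrm d_{\mathsf{KS}}\le A+B,\qquad
A=\frac{C_0}{\sqrt{n_av_*}}\,\frac{1+b^*}{a_*},\qquad
B=\kappa\,\frac{\sigma_w^2(|\mu_z|+\sigma_z^2)+\mu_w^2}{\sigma\mu_w^3}. \tag{2}
$$
Multiplying $Z$ and $W$ by a common positive factor leaves $G$, $\mu$ and $\sigma$ unchanged, but it changes $A$ and $B$. In particular, every ratio in (1) can be written with $b^*=1$.

**Performance Metrics.** Let $Y_1,\dots,Y_n$ be the missing labels and $\psi_i\in\{0,1\}$ the corresponding predictions. Suppose at least one true positive has been observed. Recall, $\mathrm{TP}/(\mathrm{TP}+\mathrm{FN})$, has the form (1) with $a_i=\psi_i$ and $b_i=1$. Here $\alpha$ counts the observed true positives and $\beta$ the observed positive labels. Moreover,
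$$
\tfrac12F_1=\frac{\mathrm{TP}}{(\mathrm{TP}+\mathrm{FN})+(\mathrm{TP}+\mathrm{FP})}
$$
has the same form, with $\beta$ increased by the non-random count $\mathrm{TP}+\mathrm{FP}$. In both cases $b^*=1$.

## 3 APPROXIMATE DISTRIBUTIONS

Complete proofs are given in Appendix A. Theorems 2 and 3 carry the same numbers as their counterparts in DC.

**Linearising the Ratio.** For a threshold $t\in\mathbb R$, put
$$
D=Z-tW,\qquad m=-\mathbb E[D]=\mu_w(t-\mu),\qquad s=\operatorname{sd}(D).
$$
The natural Gaussian approximation to $\mathbb P[D\le0]$ is $\Phi(m/s)$, whereas our target is $\Phi((t-\mu)/\sigma)=\Phi(m/\tau)$. If $s=0$, then $t\ne\mu$ because $\tau>0$. In that case we read $\Phi(m/s)$ as its limit $\mathbf 1\{m>0\}$, which equals $\mathbb P[D\le0]$.

The following facts involve second moments only.

**Lemma 1.** *For every $t\in\mathbb R$,*
$$
\text{(a)}\ \ |s-\tau|\le\delta|m|,\qquad
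\text{(b)}\ \ |\Phi(m/s)-\Phi(m/\tau)|\le\frac{\kappa\delta}{e},\qquad
\text{(c)}\ \ \kappa\delta+\frac{C_0}{\tau}\le B .
$$

**Ratios of Normal Variables.** For a Gaussian pair, $\mathbb P[D\le0]=\Phi(m/s)$ exactly, and only the sign of $W$ remains to be handled.

**Theorem 2 (Ratio of Correlated Gaussians).** *If $(Z,W)$ is jointly Gaussian with $\mu_w>0$ and $\sigma>0$, then $\mathrm d_{\mathsf{KS}}\le\kappa\delta\le B$.*

DC state the bound $B$ under the further conditions $1/\delta\gg1$ and $2|\mu\sigma_w-\sigma_z|\gg1$. Neither is needed. Theorem 2 plays no part in our proof of the main result.

**Ratios of Weighted Bernoulli Sums.** Under (1), the Berry–Esseen theorem applies to $D$, but its error grows as $s$ shrinks. By Lemma 1(a), $s$ can fall well below $\tau$ only when $|m|$ is at least of order $\tau/\delta$, and there Cantelli's inequality takes over.

**Theorem 3 (Gaussian Approximation).** *Under (1),*
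$$
\mathrm d_{\mathsf{KS}}\ \le\ \frac{C_0\,b^*}{\sigma\mu_w}+\sqrt{\frac2\pi}\,\frac{\sigma_w}{\mu_w}\ \le\ \frac{C_0\,(b^*-1)}{\sigma\mu_w}+B. \tag{3}
$$
*In particular, the published bound (2) holds in each of the following cases:*

1. *$b^*\le1$, in which case even $\mathrm d_{\mathsf{KS}}\le B$;*
2. *$b^*$ is arbitrary and $\sigma\mu_w\ge a_*\sqrt{n_av_*}$.*

The middle expression in (3) is invariant under a common rescaling of $Z$ and $W$. The last expression shows how to repair (2) for all weights: in $A$, replace $a_*\sqrt{n_av_*}$ by $\sigma\mu_w$. The former is a lower bound for $\operatorname{sd}(Z)$, while the fluctuations of the ratio are governed by $\operatorname{sd}(Z-\mu W)=\sigma\mu_w$.

**Recall and $F_1$-Score.** For these metrics, it is enough that there be substantial label uncertainty in each predicted class.

**Corollary 4.** *Let $V_j=\sum_{i:\psi_i=j}p_i(1-p_i)$, and suppose $V_0,V_1>0$. For both recall and $F_1$-score,*
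$$
\mathrm d_{\mathsf{KS}}\le\sqrt{\frac1{V_0}+\frac1{V_1}}.
$$

This is $O(n^{-1/2})$ whenever $V_0$ and $V_1$ grow linearly, which includes the equal-$p_i$ case considered by DC. Unlike $A$, it need not diverge when a single $p_i$ tends to $0$ or $1$.

**Robustness.** DC's Theorem 4 lets $Y_i$ be Bernoulli with a random parameter $P_i$ of mean $p_i$. As they observe, $Y_i$ is then still Bernoulli with parameter $p_i$. Theorem 3 therefore applies unchanged when the pairs $(P_i,Y_i)$ are independent.

**Necessity of the Correction.** A ratio can be far from Gaussian even when its numerator and denominator are both nearly Gaussian.

**Proposition 5 (Counterexample).** *For an integer $k\ge10$, take $n=k^2+1$ and*
$$
\alpha=\beta=k^6,\qquad p_i=\tfrac12,\ \ b_i=k^2\ \ (i\le n),\qquad a_i=k^2\ \ (i<n),\qquad a_n=0 .
$$
*Then (1) holds and $\mathrm d_{\mathsf{KS}}\ge1/4$, whereas $A+B\le1.4/k$. Moreover, $1/\delta$ and $2|\mu\sigma_w-\sigma_z|$ both tend to infinity with $k$.*

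Thus (2) already fails at $k=10$. It cannot be rescued by a larger constant or by adding the side conditions of DC's Theorem 2.

## 4 CONCLUSION

The Gaussian approximation behind PEMI-Gauss follows from one application of the Berry–Esseen theorem and a few second-moment estimates. No series expansion or intermediate ratio of Gaussians is required. The published inequality needs correcting for large weights, but the guarantees it was meant to give for recall and $F_1$-score hold, with one term to spare.

Two questions are not addressed here:

- the best constants in (3);
- a comparable bound for ROC-AUC, where $Z-tW$ is quadratic in the labels.

## A Proofs and Ancillary Results

We use two classical inequalities. The first is also the source of the constant $C_0$ in DC's statement.

**Berry–Esseen** (with the constant of Shevtsova, 2010). *If $T_1,\dots,T_n$ are independent and centred, with finite third moments and $s^2=\sum_i\mathbb E[T_i^2]>0$, then*
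$$
\sup_x\Big|\mathbb P\Big[\sum_iT_i\le x\Big]-\Phi(x/s)\Big|\le \frac{C_0}{s^{3}}\sum_i\mathbb E|T_i|^3 .
$$

**Cantelli.** *If $X$ has mean $0$ and standard deviation $s$, then for every $x>0$ each of $\mathbb P[X\ge x]$ and $\mathbb P[X\le-x]$ is at most $s^2/(s^2+x^2)$, and hence at most $s/(2x)$.*

We also record that
$$
\tfrac12+\kappa/e<0.794<\kappa,\qquad C_0<0.598<\tfrac34\kappa. \tag{4}
$$

### A.1 Proof of Lemma 1

(a) Since $D=(Z-\mu W)-(t-\mu)W$, the triangle inequality for standard deviations gives $|s-\tau|\le|t-\mu|\sigma_w=\delta|m|$.

(b) If $m=0$, both terms equal $1/2$. Otherwise, the derivative of $r\mapsto\Phi(m/r)$ on $(0,\infty)$ has absolute value
$$
\frac{(m/r)^2\varphi(m/r)}{|m|}\le\frac{\kappa}{e|m|},
$$
because $\max_y y^2\varphi(y)=2\varphi(\sqrt2)=\kappa/e$. The claim follows from the mean value theorem and (a).

(c) The triangle inequality also gives $\tau\le\sigma_z+|\mu|\sigma_w=\sigma_z+\delta|\mu_z|$. Using $x\le\frac14+x^2$ with $x=\delta\sigma_z$, we obtain
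$$
\delta\tau\le\tfrac14+\delta^2(\sigma_z^2+|\mu_z|)=\frac{\tau B}{\kappa}-\tfrac34 .
$$
Multiply by $\kappa/\tau$ and use $C_0\le\frac34\kappa$. ∎

### A.2 Proof of Theorem 2

The events $\{Z/W\le t\}$ and $\{D\le0\}$ agree on $\{W>0\}$, and $D$ is Gaussian. By Cantelli's inequality,
$$
|G(t)-\Phi(m/s)|\le\mathbb P[W\le0]\le\delta/2 .
$$
Lemma 1(b) and (4) now give $\mathrm d_{\mathsf{KS}}\le\kappa\delta$, and Lemma 1(c) gives $\kappa\delta\le B$. ∎

### A.3 Proof of Theorem 3

Since $0<Z\le W$, we have $G=0$ on $(-\infty,0]$ and $G=1$ on $[1,\infty)$. As $\Phi$ is monotone, it suffices to consider $t\in[0,1]$. Fix such a $t$ and put $T_i=(a_i-tb_i)(Y_i-p_i)$. Then $\sum_iT_i=D+m$ has mean $0$ and standard deviation $s$, and
$$
G(t)=\mathbb P[D\le0]=\mathbb P\Big[\sum_iT_i\le m\Big].
$$
We claim that $\varepsilon=|G(t)-\Phi(m/s)|$ satisfies
$$
s\,\varepsilon\le C_0b^*\qquad\text{and}\qquad |m|\,\varepsilon\le s/2. \tag{5}
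$$
If $s=0$ then $\varepsilon=0$, so suppose $s>0$.

Both $a_i$ and $tb_i$ lie in $[0,b^*]$, so $|T_i|\le b^*$ and $\sum_i\mathbb E|T_i|^3\le b^*s^2$. The Berry–Esseen theorem gives the first inequality in (5).

For the second, apply Cantelli's inequality to $\sum_iT_i$ and to an $\mathcal N(0,s^2)$ variable. If $m<0$, both $G(t)$ and $\Phi(m/s)$ lie in $[0,\,s/(2|m|)]$. If $m>0$, both lie in $[1-s/(2m),\,1]$. The case $m=0$ is trivial.

Now, if $s\ge\tau$, then $\tau\varepsilon\le s\varepsilon\le C_0b^*$. If $s<\tau$, then Lemma 1(a) and (5) give
$$
\tau\varepsilon\le s\varepsilon+\delta|m|\varepsilon\le C_0b^*+\delta\tau/2 .
$$
In either case $\varepsilon\le C_0b^*/\tau+\delta/2$. Adding Lemma 1(b), and then using (4) and Lemma 1(c), we obtain
$$
|G(t)-\Phi(m/\tau)|\le\frac{C_0b^*}{\tau}+\Big(\frac12+\frac\kappa e\Big)\delta
\le\frac{C_0b^*}{\tau}+\kappa\delta
\le\frac{C_0(b^*-1)}{\tau}+B .
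$$
Since $\tau=\sigma\mu_w$, this is (3). Finally, $C_0(b^*-1)/\tau$ is at most $0$ in case 1 and at most $A$ in case 2. ∎

### A.4 Proof of Corollary 4

Doubling both a variable and its Gaussian approximation preserves their distance, so we may treat $\frac12F_1$ in place of $F_1$. Thus $a_i=\psi_i$ and $b_i=1$ for both metrics.

Put $h^2=1/V_0+1/V_1$. Since $\tau^2=\mu^2V_0+(1-\mu)^2V_1$, the Cauchy–Schwarz inequality gives $1=\mu+(1-\mu)\le\tau h$. Also $\sigma_w^2=V_0+V_1\le\sum_ip_i\le\mu_w$, so $\delta\le(V_0+V_1)^{-1/2}\le h/2$. By (3), $\mathrm d_{\mathsf{KS}}\le(C_0+\kappa/2)h\le h$. ∎

### A.5 Proof of Proposition 5

The conditions in (1) are immediate. Since $W-Z=k^2Y_n$, the ratio equals $1$ with probability $1/2$. A cdf with a jump of $1/2$ is at distance at least $1/4$ from every continuous cdf, so $\mathrm d_{\mathsf{KS}}\ge1/4$.

We have $n_a=a_*=b^*=k^2$ and $v_*=1/4$, so $A=1.12(1+k^{-2})/k\le1.14/k$. Next,
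$$
\mu_z=k^6+\tfrac12k^4,\qquad \mu_w=\mu_z+\tfrac12k^2,\qquad \sigma_z^2=\tfrac14k^6,\qquad \sigma_w^2=\tfrac14(k^6+k^4).
$$
Hence $0\le1-\mu\le1/(2k^4)$, and
$$
\delta^2(\mu_z+\sigma_z^2)=\frac{\sigma_w^2}{\mu_w}\cdot\frac{\mu_z+\sigma_z^2}{\mu_w}\le0.26\cdot1.25<\tfrac13 .
$$
The term in $Y_n$ alone shows that $\tau\ge\mu k^2/2\ge0.49k^2$. Therefore
$$
B=\frac{\kappa}{\tau}\big(1+\delta^2(\mu_z+\sigma_z^2)\big)\le\frac{2.2}{k^2}\le\frac{0.22}{k},
$$
and $A+B\le1.4/k$. Finally, as $k\to\infty$,
$$
1/\delta\sim2k^3,\qquad 2|\mu\sigma_w-\sigma_z|=k^2\big|\mu\sqrt{k^2+1}-k\big|\sim k/2 . \qquad ∎
$$

**Remark 6.** DC's notation for $n_a$ could be read literally as counting distinct positive values rather than indices. That reading only enlarges $A$, so (2) still holds wherever we have proved it. The counterexample also survives: perturb the common values $a_i=b_i$ for $i<n$ slightly, so that they are distinct. The atom at $1$ is unchanged, and $A+B$ stays arbitrarily close to the value bounded above.
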